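# Reinforcement Learning based Constrained Optimal Control: a Short Proof of the Reward Design Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni et al. (2025) give reward weights under which reinforcement learning has the same optimal policies as a deterministic control problem with terminal and state constraints. This paper derives their theorem from one identity: the terminal bonus minus the return equals the weighted control cost plus two nonnegative penalties. The two problems therefore share a level set on which their objectives agree up to a decreasing affine map, and no classification of policies is needed. The proof works under a weaker condition on the weights, which an example shows to be best possible. The companion minimum-time theorem is reduced to a single comparison, and its penalty bound is freed from a parameter that previously had to be learned.

## 1 Introduction

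Many control tasks ask for the cheapest way to reach a target set before a deadline without leaving a safe set. Reinforcement learning (RL) usually encodes such a task as a weighted sum of a terminal bonus, a guidance term, a violation penalty and a running cost. The designer must then choose weights for which maximizing the return solves the task.

For state constraints, the underlying principle is exact penalization, which is classical (Zangwill, 1967) and has also been studied for discontinuous penalties (Zheng and Zhang, 1999). In RL, Zhang et al. (2022) obtain exactness once the penalty dominates the Lagrange multipliers. Massiani et al. (2023) obtain a finite threshold for discounted deterministic systems, using viability kernels and a bound on the time to failure.

For terminal constraints, Kolobov et al. (2012) charge a finite price for giving up on the goal in a finite Markov decision process, and relate large prices to an infinite one. It is also well known that a discounted arrival bonus ranks successful policies by arrival time; see, for example, Yun et al. (2026, Appendix D).

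The closest work is Ni et al. (2025), which treats both constraints with explicit weights. The proof of its main result, Theorem 1, is elementary but takes five steps and some thirty displayed formulas. It sorts policies into four classes, bounds the return in each class, compares with a feasible reference policy, and then optimizes within the feasible class. The proof of its minimum-time result, Theorem 2, takes nine steps.

We keep their model and their reference policy. Our simplification is to read the bonus for reaching the target as a penalty for missing it, so that the two constraints play the same role. This manipulation and the level-set argument that follows are standard devices, and we claim no new principle. No outside result is used in the proofs. The paper contributes the following.

1. We prove Theorem 1 of Ni et al. (2025) in a few lines, in both directions and without case analysis.
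2. The proof gives the exact range of weights for which the guarantee holds. In particular, the penalty need not exceed the bonus.
3. We prove their Theorem 2 and Corollary 1 by one comparison. The resulting penalty bound does not involve the unconstrained minimum time.

Section 2 sets up the problem. Section 3 states the main theorem, and Section 4 treats minimum time. Section 5 shows that the hypotheses of the main theorem are needed, and Section 6 concludes. The proofs are in the appendices.

**Notations:** $\mathbf 1[P]$ equals $1$ if $P$ holds and $0$ otherwise. The argument $\pi$ is omitted when the policy is clear.

## 2 Preliminary and Problem Formulation

### 2.1 Preliminary

A team of $n$ agents has joint control state $x(t)\in\mathbb R^{np}$ and joint input $u(t)\in U\subseteq\mathbb R^{nq}$. It is modelled as a partially observable Markov decision process (POMDP) with state $s^t=(x(t),t)$, action $a^t=u(t)$ and noiseless dynamics $x(t+1)=f(x(t),u(t))$. Each agent sees the time, its own state and the states of its neighbors. Let $\Pi$ be any set of deterministic joint policies with inputs in $U$.

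As in the proofs of Ni et al. (2025), we fix an arbitrary $x(0)$ in the set $\Phi$ of initial states. Each $\pi\in\Pi$ then generates one trajectory, with return

$$
J(\pi)=\sum_{t=0}^{T}\gamma^t\,\mathcal R(s^t,a^t), \tag{1}
$$

where the last step $T=T(\pi)$ is defined in Section 2.3. The weights below do not depend on $x(0)$. The results therefore also apply when optimality is required from all of $\Phi$ at once.

### 2.2 Optimal Constrained Control Problem

Given a target set $F$, a safe set $C$, an integer deadline $t_{\max}\ge1$ and a stage cost $c\ge0$, the problem is

$$
\begin{aligned}
\min_{\pi\in\Pi,\ t_f}\quad&\sum_{t=0}^{t_f}c(s^t,a^t)\\
\text{s.t.}\quad&x(t_f)\in F,\qquad t_f<t_{\max},\qquad x(t)\in C\quad(0\le t\le t_f).
\end{aligned}\tag{2}
$$

The cost may depend on time through $s^t$. An objective summed from $t=1$, as in Ni et al. (2025), is the case in which $c$ vanishes at $t=0$.

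### 2.3 POMDP Formulation

An episode stops at the first time $T$ at which $x(T)\in F$, or $x(T)\notin C$, or $T=t_{\max}-1$. Call $\pi$ *feasible* if $x(T)\in F\cap C$, and put

$$
K(\pi)=\sum_{t=0}^{T}c(s^t,a^t)\ \ge 0 .
$$

If $\pi$ is feasible, then $t_f=T$ meets the constraints of (2). Conversely, if some $t_f$ meets them, the episode stops at its first visit to $F$. That visit lies in $C$ and occurs no later than $t_f$, and stopping there costs no more because $c\ge0$. Thus (2) is the problem of minimizing $K$ over feasible policies.

## 3 Reward Design with Theoretical Guarantees

The reward of Ni et al. (2025) is

$$
\mathcal R(s^t,a^t)=\alpha\,\mathbf 1[x(t)\in F]+\beta\,l(s^t,a^t)-\lambda\,\mathbf 1[x(t)\notin C]+\mu\,c(s^t,a^t), \tag{3}
$$

where $l$ is a guidance function, $\alpha>0$, $\beta\ge 0$, $\lambda\ge0$ and $\mu\le0$. They define $\tau$ as the largest cost, over initial states, of a constraint-satisfying reference policy. We use only the following consequence of that definition.

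**Assumption 1.** For each initial state in $\Phi$, some feasible $\tilde\pi\in\Pi$ has $K(\tilde\pi)\le\tau$.

**Theorem 1.** *Let Assumption 1 hold, and let $\gamma=1$ and $\beta=0$. If*

$$
\mu<0,\qquad |\mu|\,\tau<\min\{\alpha,\lambda\}, \tag{4}
$$

*then a joint policy maximizes the return (1) if and only if it solves problem (2).*

**Proof.** See Appendix A. ∎

Ni et al. (2025) assume $\lambda>\alpha$ and $\mu>-\alpha/\tau$. These give $|\mu|\tau<\alpha=\min\{\alpha,\lambda\}$, so their theorem is the case $\lambda>\alpha$ of Theorem 1.

**Remark 1.** Their printed statement formally allows $\mu=0$, and it sums the cost from $t=1$ in the objective but from $t=0$ in the return. Their proof takes $\mu<0$ and identifies the two sums, and so do we. Section 5 shows that the statement is false if either convention is dropped. When the extra term at $t=0$ does not depend on $u(0)$, it only shifts $J$ by a constant, and Theorem 1 holds with the printed indices too.

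**Remark 2.** Randomized policies are covered as well. Let $\Pi$ contain all deterministic joint policies. The agents observe $t$, so every episode of a randomized policy is the episode of an open-loop member of $\Pi$, and its return is at most $\sup_\Pi J$. The expected return is therefore maximal exactly when almost every episode attains this supremum. By Theorem 1, this means that almost every episode solves (2). Likewise, an almost surely feasible reference policy with expected cost at most $\tau$ has an episode that supplies Assumption 1.

## 4 Reward Design with Practical Guarantees

To find a reference policy, and hence $\tau$, Ni et al. (2025) first solve the *minimum-time problem*, in which $K=T$. For this they use (3) with $\mu=0$, a discount factor $\gamma=\gamma_m\in(0,1)$ and bounded guidance.

**Assumption 2.** For some $\rho>0$, the bound $|l(s,a)|\le\rho$ holds for all $(s,a)$.

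**Theorem 2.** *Let Assumption 2 hold, and let $\mu=0$ and $\gamma=\gamma_m\in(0,1)$. If*

$$
\lambda\ge\alpha,\qquad \beta\le\frac{\alpha\gamma_m^{t_{\max}}(1-\gamma_m)^2}{2\rho\,(1-\gamma_m^{t_{\max}})}, \tag{5}
$$

*then a feasible policy has a strictly larger return than every infeasible policy and every feasible policy that arrives later. Hence, if a feasible policy exists, every maximizer of the return solves the minimum-time problem.*

**Proof.** See Appendix B. ∎

**Corollary 1.** *Without state constraints, that is, for $C=\mathbb R^{np}$, Theorem 2 also holds with $\lambda=0$.*

**Proof.** The penalty is never incurred, so $\lambda=0$ and $\lambda=\alpha$ give the same return. ∎

Theorem 2 of Ni et al. (2025) establishes the same ranking. It assumes the strict form of the bound on $\beta$, together with $\lambda>\alpha\gamma_m^{t_c-t_{\max}}$, where $t_c<t_{\max}$ is the shortest arrival time without state constraints. These conditions imply (5).

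The parameter $t_c$ enters their proof because the bonus is estimated at the earliest possible time and the penalty at the latest. Under the stopping rule, both are paid at time $T$ and carry the same discount. Thus the unconstrained subproblem is not needed for choosing $\lambda$, although it may still be a useful first stage of training.

## 5 Examples

### 5.1 Sharpness of the Weight Condition

Fix $\tau>0$, $\gamma=1$ and $\beta=0$. Consider one agent with

$$
x(0)=0,\quad x(t+1)=u(t),\quad U=\{0,1,2,3\},\quad F=\{1,2,3\},\quad C=\mathbb R\setminus\{2\},\quad t_{\max}=2.
$$

Let $c=\tau$ at $x=1$, $c=2\tau$ at $x=3$, and $c=0$ elsewhere. Every episode has $T=1$, and its outcome is determined by $u(0)$.

| $u(0)$ | Outcome | $K$ | $J$ |
|---|---|---|---|
| 0 | misses $F$ | $0$ | $0$ |
| 1 | feasible | $\tau$ | $\alpha+\mu\tau$ |
| 2 | leaves $C$ | $0$ | $\alpha-\lambda$ |
| 3 | feasible | $2\tau$ | $\alpha+2\mu\tau$ |

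Assumption 1 holds, and the solutions of (2) are the policies with $u(0)=1$. They are exactly the maximizers of $J$ if and only if $\alpha+\mu\tau$ exceeds the other three returns. These three inequalities read $|\mu|\tau<\alpha$, $|\mu|\tau<\lambda$ and $\mu<0$. Hence (4) is necessary, as well as sufficient, for the conclusion of Theorem 1 to hold for all problems with a given $\tau$.

### 5.2 Mismatched Cost Sums

In the same system, add $2\tau$ to the cost of the pair $(x,u)=(0,1)$. Suppose that the objective is summed from $t=1$ and the return from $t=0$. The solutions still have $u(0)=1$ and objective value $\tau$. Their return is now $\alpha+3\mu\tau$, which for every $\mu<0$ is below the return $\alpha+2\mu\tau$ of $u(0)=3$. So the convention on the sums in Remark 1 cannot be dropped.

## 6 Conclusion

Once the terminal bonus is read as a penalty, the reward design theorem of Ni et al. (2025) follows from an equality of two level sets. The exact requirement is that the cost weight be negative and that the bonus and the penalty each exceed the weighted reference cost. In the minimum-time design, a penalty equal to the bonus suffices. As in the original work, these results concern noiseless dynamics and optimality from each initial state, and they do not address the convergence of a learning algorithm.

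## Appendix A. Proof of Theorem 1

**Step 1. Write the return as a penalized cost.** Before time $T$ the state lies in $C\setminus F$, so the bonus and the penalty can be paid only at $T$. Therefore

$$
\alpha-J=|\mu|K+\alpha\,\mathbf 1[x(T)\notin F]+\lambda\,\mathbf 1[x(T)\notin C].
$$

**Step 2. Pass to a common level set.** The three terms on the right are nonnegative, and both $\alpha$ and $\lambda$ exceed $|\mu|\tau$. Since $|\mu|>0$, it follows that

$$
\{\pi:\ J(\pi)\ge\alpha-|\mu|\tau\}=\{\pi\text{ feasible}:\ K(\pi)\le\tau\}.
$$

This set contains $\tilde\pi$. Restricting to it therefore changes neither the maximizers of $J$ (by the left side) nor the solutions of (2) (by the right side). On this set $J=\alpha-|\mu|K$, so maximizing $J$ is the same as minimizing $K$. ∎

## Appendix B. Proof of Theorem 2

**Step 1. Separate the last payment from the guidance.** The bonus and the penalty are again paid only at $T$, so $J=W+G$ with

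$$
W=\gamma_m^{T}\big(\alpha\,\mathbf 1[x(T)\in F]-\lambda\,\mathbf 1[x(T)\notin C]\big),\qquad G=\beta\sum_{t=0}^{T}\gamma_m^t\,l(s^t,a^t).
$$

Since $\lambda\ge\alpha$, every infeasible policy has $W\le0$. Since $T<t_{\max}$, condition (5) gives, for every policy,

$$
|G|\le\beta\rho\,\frac{1-\gamma_m^{t_{\max}}}{1-\gamma_m}\le\frac{\alpha}{2}(1-\gamma_m)\gamma_m^{t_{\max}}.
$$

**Step 2. Compare two policies.** Let $\pi$ be feasible with arrival time $T$, and let $\pi'$ be infeasible or arrive later. Then $W(\pi)=\alpha\gamma_m^{T}$ and $W(\pi')\le\alpha\gamma_m^{T+1}$, so

$$
J(\pi)-J(\pi')\ge\alpha(1-\gamma_m)\big(\gamma_m^{T}-\gamma_m^{t_{\max}}\big)>0. \qquad\blacksquare
$$
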